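# Arbitrary Concave Speedups in Top Arm Identification with Batch Arm Pulls and Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In the batch bandit model of Jun, Jamieson, Nowak and Zhu, a batch holds at most $b$ pulls, at most $r$ of them on any one arm. Their fixed confidence guarantee has the additive form work$/b$ + depth$/r$, and they asked whether lower bounds depend on $r$ in the same way. We show that the optimal batch complexity of an instance need not have this form when algorithms must be correct for all reward distributions on $[0,1]$. For finding the best of $n$ arms with $b\le n/\log n$ and any fixed failure rate $\delta\le1/4$, every nondecreasing concave speedup curve occurs up to constant factors. One instance, for example, needs $\Theta(n\log(1/\delta)/\sqrt{br})$ batches. In the limit $\delta\to0$, we characterize the closure of the set of speedup curves for top-$k$ identification. In that limit we also find the largest factor by which the additive form can fail. It is $\Theta(\sqrt{n/\log n})$ in general, $\Theta((\gamma\log(1/\gamma))^{-2/3})$ for means in $[\gamma,1-\gamma]$, and $\Theta(\log n/\log\log n)$ for Bernoulli arms.

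## 1 Introduction

We study the identification of the $k$ best among $n$ stochastic arms. Arm $i$ has an arbitrary reward distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$, and all pulls are independent. An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_n)$ whose $k$-th and $(k+1)$-th largest means differ. In the analysis, arms are numbered by decreasing mean.

In the $(b,r)$-batch setting of Jun et al. [15], a batch consists of at most $b$ pulls, and no arm receives more than $r\le b$ of them. Up to a constant factor, their bound on the number of batches used by BatchRacing is

$$\frac1b\sum_i\bar T_i+\frac1r\max_i\bar T_i+\log n,\tag{1}$$

where $\bar T_i$ is the inverse squared gap of arm $i$ times a logarithm. This form is familiar from parallel scheduling [4]: total work is divided among processors, and the longest job, the depth, is added. It predicts that for fixed $r$ the speedup grows linearly in $b$ and then stops.

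Because (1) uses only the gaps, it can be improved on many instances. One might expect the best possible guarantee to keep its form, with better coefficients. Jun et al. ask whether a lower bound would involve $r$ in the same way. We show that for the optimal complexity of an individual instance the answer is no, and we determine how far from additive it can be.

- **Every confidence level** (Sections 3 and 5). Let the best arm always pay $1$ and the others pay $1-Y/n$, for any random variable $Y\in[1,n]$. For $k=1$, fixed $\delta\le1/4$ and $b\le n/\log n$, the optimal number of batches is $\Theta(n/\mathbb E\min\{b,rY\})$. Varying $Y$ produces every nondecreasing concave speedup curve.
- **All speedup curves** (Section 4). As $\delta\to0$, every normalized nondecreasing concave curve can be approximated arbitrarily well on any bounded range, for every $k$, given enough arms. No other curves occur.
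- **The worst case** (Section 4). As $\delta\to0$, we give matching upper and lower bounds on the failure of the additive form, for general arms, for means bounded away from $0$ and $1$, and for Bernoulli arms.

The cause is that pulls of the best arm can substitute for pulls of its rivals. Once the best arm is measured very precisely, each rival can be dismissed by its small, frequent losses. When the limit $r$ leaves no time for that, each rival must be dismissed by its large, rare losses, which takes many more pulls. An algorithm therefore cannot always have both the least work and the least depth.

## 2 Related Work

Besides [15], the closest work concerns semi-bandit feedback, which includes the case $r=1$. Wu et al. [21] give bounds in terms of gaps. Jourdan et al. [14] extend the characteristic time of Garivier and Kaufmann [8] to this feedback for parametric arms. Nonparametric characteristic times for sequential sampling appear in [2, 13]. Our Lemma 3 is a routine combination of these ideas, and we do not claim it as new. These works express complexity as an optimization problem. To our knowledge, they do not determine how its value can depend on $b$ and $r$, which is the subject of Theorems 2 and 3.

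Sublinear speedups are known to arise from limited communication [10, 18], and a related literature studies limited rounds of adaptivity [1, 12, 20]. Our lower bounds have a different source: they hold even if every reward is revealed immediately. Thananjeyan et al. [19] assume sublinear scaling as a property of the hardware. Here all pulls cost the same, and the scaling comes from the reward distributions.

Our benchmark follows the instance-wise notion of Chen et al. [6], whose value for sequential Gaussian best arm identification was recently settled [3, 22]. Algorithm 1 combines two known devices, guessing before verifying [16] and truncating observations [5].

## 3 The Fixed Confidence Setting

An algorithm is *$\delta$-correct* if, on every instance with the given $n$ and $k$, it stops and returns the top $k$ arms with probability at least $1-\delta$. Let $B$ be its number of batches and $T_i$ its number of pulls of arm $i$. Define

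$$B^*_\delta(\nu;b,r)=\inf_{\delta\text{-correct algorithms}}\ \max_{\text{relabelings }\pi}\ \mathbb E_{\pi\nu}[B].$$

The algorithm may thus be tuned to $\nu$, but it must remain correct elsewhere. Logarithms are natural, and $c,C$ denote positive universal constants. We use the standard change of measure inequality.

**Lemma 1** ([17]; see also [9, 13]). *If instances $\nu$ and $\lambda$ have different top-$k$ sets, then every $\delta$-correct algorithm with $\mathbb E_\nu B<\infty$ satisfies $\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\lambda_i)\ge\log\frac1{2.4\delta}$.*

In this section $k=1$. For a random variable $Y\in[1,n]$, let $\nu^Y$ be the instance in which arm 1 always pays $1$ and every other arm pays independent copies of $1-Y/n$. Put

$$u=\frac b{rn},\qquad\phi=\mathbb E\min\{b,rY\},\qquad\psi=b\,\mathbb E\log(1+rY/b).$$

The *loss* of a reward $X$ is $1-X$. Algorithm 1 guesses the best arm and then checks the guess. It truncates the rivals' losses at $u$, which is roughly the ratio between the sampling rates of a typical rival and of the best arm. It does not know the law of $Y$.

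**Algorithm 1** TruncatedVerify

1. **Input:** $n,b,r,\delta$. Set $\ell=\log(4/\delta)$.
2. Pull each arm once, and let $\hat\imath$ have the largest reward. Discard these samples. Set $U=[n]\setminus\{\hat\imath\}$ and $N_j=\Sigma_j=0$ for all $j\in U$.
3. For rounds $t=1,2,\dots$:
   - In one batch, pull $\hat\imath$ exactly $r$ times. If any reward is below $1$, abort without output.
   - In a second batch, pull any $\min\{b,|U|\}$ distinct arms of $U$. For a reward $X$ from arm $j$, add $1$ to $N_j$ and $\min\{1,(1-X)/u\}$ to $\Sigma_j$.
   - Remove from $U$ every $j$ with $\Sigma_j\ge\ell+2N_j\ell/(rtu)$.
   - If $U$ is empty, output $\hat\imath$.

The next lemma shows that no algorithm can do much better on $\nu^Y$.

**Lemma 2.** *Let $n\ge55$, $1\le r\le b\le n/\log n$ and $\delta\le1/4$. On $\nu^Y$, every $\delta$-correct algorithm satisfies*

$$\mathbb E B\ge\max\Big\{\frac n{8\phi},\ \frac n{6\psi}\log\frac1{2.4\delta}\Big\}.\tag{2}$$

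*Proof.* Assume $\mathbb EB<\infty$. We have $\mathbb ET_1\le r\,\mathbb EB$, and some $j\ge2$ has $\mathbb ET_j\le2b\,\mathbb EB/n$. Let $V=rY/b$, so that a rival's loss is $uV$. Put $p=\mathbb E[V/(1+V)]$. Then $bp\le\min\{\phi,\psi\}$, and $2up\le2/\log n\le1/2$.

Define $\lambda$ by changing two arms:

- Each reward $1-uV$ of arm $j$ is replaced by $1$ with probability $V/(1+V)$. Its mean loss falls strictly, to $up$.
- Each reward of arm 1 is replaced by $0$ with probability $2up$.

Arm $j$ is the unique best arm of $\lambda$.

Couple the runs on $\nu^Y$ and $\lambda$ through these replacements. They agree unless the run on $\nu^Y$ draws a reward marked for replacement. Correctness forces this to happen with probability at least $1-2\delta$. By Wald's identity,

$$\tfrac12\le p\,\mathbb ET_j+2up\,\mathbb ET_1\le4bp\,\mathbb EB/n\le4\phi\,\mathbb EB/n.$$

For the second bound, note that

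$$\mathrm{KL}(\nu_j,\lambda_j)=\mathbb E\log(1+V)=\psi/b,\qquad\mathrm{KL}(\nu_1,\lambda_1)=-\log(1-2up)\le4up.$$

Lemma 1 gives $\log\frac1{2.4\delta}\le6\psi\,\mathbb EB/n$. ∎

The guarantee in [15] holds with high probability rather than in expectation, and the proof covers that form too. If a $\delta$-correct algorithm answers correctly on $\nu^Y$ within $B_0$ batches with probability $1-\delta$, stop both runs after $B_0$ batches. This gives (2) with $B_0$ in place of $\mathbb EB$.

**Theorem 1.** *Let $k=1$, $n\ge55$, $1\le r\le b\le n/\log n$ and $\delta\le1/4$. For every $Y\in[1,n]$,*

$$\frac n{8\,\mathbb E\min\{b,rY\}}\le B^*_\delta(\nu^Y;b,r)\le\frac{Cn\log(1/\delta)}{\mathbb E\min\{b,rY\}}.$$

*The upper bound is attained by alternating batches between Algorithm 1 and BatchRacing with failure rate $\delta/2$, and returning the first output.*

The theorems and the remaining lemmas are proved in the supplementary material. Since $\phi=1$ when $b=r=1$, the speedup over optimal sequential sampling is $\Theta(\phi)$ for fixed $\delta$. A constant $Y$ gives the shape predicted by (1). A random $Y$ gives a mixture of such shapes, which Section 5 explores.

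## 4 The High Confidence Setting

We now fix an arbitrary instance and any $k$, and let $\delta\to0$. For $x\in(0,1)$, let $K^-(\nu_i,x)$ be the infimum of $\mathrm{KL}(\nu_i,\lambda)$ over distributions $\lambda$ on $[0,1]$ with mean at most $x$. Define $K^+$ in the same way with mean at least $x$. Honda and Takemura [11] proved that, for $X\sim\nu_i$,

$$\begin{aligned}K^+(\nu_i,x)&=\max_{0\le t\le1/(1-x)}\mathbb E\log(1+t(x-X)),\\K^-(\nu_i,x)&=\max_{0\le t\le1/x}\mathbb E\log(1+t(X-x)).\end{aligned}\tag{3}$$

For $i\le k<j$ and $\alpha,\beta,m\ge0$, define

$$G_{ij}(\alpha,\beta)=\inf_{\mu_j<x<\mu_i}\{\alpha K^-(\nu_i,x)+\beta K^+(\nu_j,x)\},$$

$$R(m)=\max_{w\in\mathcal W_m}\ \min_{i\le k<j}G_{ij}(w_i,w_j),\qquad\mathcal W_m=\Big\{w\in[0,1]^n:\sum_iw_i\le m\Big\}.$$

Each $G_{ij}$ is nondecreasing, concave, upper semicontinuous and homogeneous of degree one. Pinsker's inequality gives $G_{ij}(1,1)\ge(\mu_i-\mu_j)^2$, so $R(1)>0$.

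**Lemma 3.** *For every instance and all $1\le r\le b$,*

$$\lim_{\delta\to0}\frac{B^*_\delta(\nu;b,r)}{\log(1/\delta)}=\frac1{rR(b/r)}.$$

The limiting speedup over sequential sampling is therefore $rS(b/r)$, where $S(m)=R(m)/R(1)$. Call a function $s$ on $[0,\infty)$ a *speedup law* if it is concave and nondecreasing, with $s(m)=m$ for $m\le1$.

**Theorem 2.** *The curve $S$ of every instance is a speedup law. Conversely, let $s$ be a speedup law, and let $k\ge1$, $M\ge1$ and $\varepsilon>0$. There is a top-$k$ instance on some number $n$ of arms, each taking at most two reward values, such that*

$$\sup_{1\le m\le M}|S(m)-s(m)|\le\varepsilon\qquad\text{and}\qquad S(n)\ge M.$$

The last condition says that large enough batches do give an $M$-fold speedup. The additive form would then predict linear speedup throughout $[1,M]$, yet the true curve there is arbitrary.

To quantify this, define the optimal work $W=1/R(1)$ and the optimal depth $D=1/R(n)$. These are the limits in Lemma 3 for $(b,r)=(1,1)$ and $(n,1)$. Write

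$$\frac1{rR(b/r)}=\rho(b/r)\max\Big\{\frac Wb,\frac Dr\Big\},\qquad\text{where }\ \rho(m)=\frac{\min\{mR(1),R(n)\}}{R(m)}\ge1.$$

Other coefficients cannot repair a large $\rho$. Suppose that $P/b+Q/r$, with $P,Q\ge0$, bounds the limit from above and is within a factor $\kappa$ of it for all $(b,r)$. Then $P\le\kappa W$ and $Q\le\kappa D$, so $\rho\le2\kappa$.

**Theorem 3.** *The following hold with universal constants.*

*(a) For all $1\le k<n$ and $1\le m\le n$, the supremum of $\rho(m)$ over instances is*

$$\Theta\Big(\min\Big\{m,\ \frac{n/m}{\log(en/m)}\Big\}\Big).$$

*Its maximum over $m$ is $\Theta(\sqrt{n/\log n})$.*

*(b) For $0<\gamma\le1/4$, the supremum of $\rho(m)$ over all $n,k,m$ and all instances with means in $[\gamma,1-\gamma]$ is $\Theta((\gamma\log(1/\gamma))^{-2/3})$.*

*(c) For $n\ge3$, the supremum of $\rho(m)$ over all $k,m$ and all instances with $n$ Bernoulli arms is $\Theta(\log n/\log\log n)$.*

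At high confidence, the additive form is thus right up to a constant when the means lie in $[1/4,3/4]$, and nearly right for Bernoulli arms. A failure polynomial in $n$ requires both non-binary rewards and means near an end of the range.

## 5 Examples

Table 1 lists speedups given by Theorem 1. In this section $M=\lfloor n/\log n\rfloor$.

| Law of $Y$ on $[1,n]$ | Speedup, up to constants |
|---|---|
| $Y=y_0$ | $\min\{b,ry_0\}$ |
| $\mathbb P(Y>y)=y^{-d}$ on $[1,n)$, for fixed $0<d<1$ | $r^db^{1-d}$ |
| $\mathbb P(Y>y)=1/y$ on $[1,n)$ | $r\log(eb/r)$ |
| $Y=n$ with probability $M^{-1/2}$, otherwise $Y=1$ | $r+b/\sqrt M$ |

*Table 1: Optimal speedup on $\nu^Y$ for fixed $\delta\le1/4$ and $r\le b\le M$.*

**Corollary 1.** *Let $k=1$, $n\ge55$ and $\delta\le1/4$. In each statement, $(b,r)$ ranges over $1\le r\le b\le M$ on a single instance.*

*(a) For every speedup law $s$, some instance has $B^*_\delta=\Theta(n/(r\,s(b/r)))$, with constants depending only on $\delta$.*

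*(b) For $0<d<1$, some instance has $B^*_\delta=\Theta(n\log(1/\delta)/(r^db^{1-d}))$ for all such $\delta$, with constants depending only on $d$.*

*(c) On some instance, if $f(b,r)=P/b+Q/r+Q'$ with $P,Q,Q'\ge0$ satisfies $B^*_\delta\le f\le\kappa B^*_\delta$ throughout, then $\kappa\ge c\sqrt{n/\log n}\,/\log(1/\delta)$.*

*Proof.* Put $m=b/r$, so that $\phi=r\int_0^m\mathbb P(Y>y)\,dy$.

For (a), let $\mathbb P(Y>y)$ be the right derivative of $s$ at $y$, for $y<n$. Then $\phi=rs(m)$.

For (b), use the second row of the table. Then $\phi\ge rm^{1-d}$, while

$$\psi\le r\int_0^\infty\frac{y^{-d}}{1+y/m}\,dy=\frac{\pi}{\sin\pi d}\,rm^{1-d}.$$

Apply (2) and Theorem 1.

For (c), use the last row and let $b_0=\lceil\sqrt M\rceil$. Then

$$\frac n{24}\le f(b_0,1)\le\frac{f(1,1)}{b_0}+f(M,1)\le\frac{2C\kappa n\log(1/\delta)}{\sqrt M}.\qquad∎$$

## 6 Future Work

Theorem 1 covers one family with $k=1$, and Theorems 2 and 3 are asymptotic in $\delta$. A formula accurate up to constants for all bounded instances and all $(k,b,r,\delta)$ is not obtained here. We also leave the fixed budget setting untreated. Our lower bounds measure the cost of certifying an answer, which a fixed budget algorithm need not pay, so its speedup curves may behave differently.

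# Supplementary Material

## A Proof of Theorem 1

The lower bound is Lemma 2. For the upper bound, run the two algorithms on separate samples. It suffices to show that Algorithm 1 gives a wrong output with probability at most $\delta/2$ on every instance, and uses $O(n\ell/\phi)$ batches in expectation on $\nu^Y$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^x$ with probability at most $e^{-x}$. Also, for a random variable $Z\in[0,1]$, convexity gives

$$\mathbb Ee^Z\le e^{2\mathbb EZ},\qquad\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}.\tag{4}$$

**Correctness** Condition on a wrong guess $\hat\imath$, with mean loss $z>0$. The best arm $j$ has mean loss below $z$. A wrong output requires that $j$ be removed in some round $t$.

If $\ell/(rt)<z$, then arm $\hat\imath$ has started with more than $\ell/z$ rewards equal to $1$. Each of its rewards is below $1$ with probability at least $z$, so this event has probability at most $e^{-\ell}$.

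If $\ell/(rt)\ge z$, then $\Sigma_j-2N_jz/u\ge\ell$. By (4), $\exp(\Sigma_j-2N_jz/u)$ is a supermartingale indexed by the pulls of arm $j$. This event also has probability at most $e^{-\ell}$.

The total is $2e^{-\ell}=\delta/2$.

**Batch Complexity** On $\nu^Y$ the guess is right and the algorithm never aborts. The increments of $\Sigma_j$ have mean $p=\phi/b\le1$. Let $\Sigma_j(N)$ be the sum of the first $N$ increments, and put

$$\xi_j=\sup_{N\ge0}\{Np/2-\Sigma_j(N)\}.$$

By (4) and Ville's inequality, $\mathbb P(\xi_j>x)\le e^{-x}$. Hence $\mathbb E\xi_j\le1$ and $\mathbb E\max_j\xi_j\le1+\log n$.

From round $t_0=\lceil8n\ell/\phi\rceil$ on, the removal threshold is at most $\ell+N_jp/4$. Every arm surviving such a round has $N_j<4(\ell+\xi_j)/p$. After round $t_0$, arm $j$ is therefore pulled at most $L_j=1+4(\ell+\xi_j)/p$ times.

Each round either pulls $b$ rivals or pulls every surviving rival. The number of rounds is thus at most $t_0+\sum_jL_j/b+\max_jL_j$, whose expectation is

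$$O\Big(\frac{n\ell}\phi+\frac{b(\ell+\log n)}\phi\Big)=O\Big(\frac{n\ell}\phi\Big),$$

since $b\le n/\log n$. Each round uses two batches, and the initial pulls use $\lceil n/b\rceil\le2n/\phi$. ∎

## B Proof of Lemma 3

For $\mu_j<x<\mu_i$, mixing with a point mass at $0$ or $1$ gives

$$K^-(\nu_i,x)\le\log\frac{\mu_i}x,\qquad K^+(\nu_j,x)\le\log\frac{1-\mu_j}{1-x}.\tag{5}$$

Each cost thus vanishes as $x$ approaches the arm's own mean. It follows that, for $\alpha,\beta>0$,

$$G_{ij}(\alpha,\beta)=\inf_{\mathrm{mean}(\lambda_i)\le\mathrm{mean}(\lambda_j)}\{\alpha\,\mathrm{KL}(\nu_i,\lambda_i)+\beta\,\mathrm{KL}(\nu_j,\lambda_j)\}.\tag{6}$$

**Lower Bound** Take a $\delta$-correct algorithm with $\mathbb EB<\infty$. Fix $i\le k<j$ and $x\in(\mu_j,\mu_i)$. Replace arms $i$ and $j$ by distributions that nearly attain $K^-(\nu_i,x)$ and $K^+(\nu_j,x)$. Mixing small point masses into the arms makes all means distinct and puts $i$ strictly below $j$, at arbitrarily small extra cost in KL. Lemma 1 therefore gives

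$$G_{ij}(\mathbb ET_i,\mathbb ET_j)\ge\log\frac1{2.4\delta}.$$

The vector $(\mathbb ET_i/(r\,\mathbb EB))_i$ lies in $\mathcal W_{b/r}$. Hence $rR(b/r)\,\mathbb EB\ge\log\frac1{2.4\delta}$.

**Upper Bound** We use a pilot sample followed by a test, as in [12, 20]. Let $w$ attain $R(b/r)$. Its coordinates are positive, because by (5) $G_{ij}$ vanishes when either argument is zero. Let $\Gamma_i$ be the closed Wasserstein-1 ball of radius $\eta$ around $\nu_i$.

Define $R_\eta$ as the infimum of

$$w_i\mathrm{KL}(\nu_i',\lambda_i)+w_j\mathrm{KL}(\nu_j',\lambda_j)$$

over $i\le k<j$, $\nu_i'\in\Gamma_i$, $\nu_j'\in\Gamma_j$ and $\mathrm{mean}(\lambda_i)\le\mathrm{mean}(\lambda_j)$. Distributions on $[0,1]$ form a weakly compact set, and KL is jointly lower semicontinuous. By (6), $R_\eta\to R(b/r)$ as $\eta\to0$. Fix $\eta>0$ with $R_\eta>0$, and proceed as follows.

1. Pull each arm $\lceil\sqrt{\log(1/\delta)}\rceil$ times. Relabel the arms to minimize the largest distance between the empirical law of arm $i$ and $\nu_i$.
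2. Take $N_i=\lceil w_i\log(2/\delta)/R_\eta\rceil$ fresh samples of each arm $i$. If each new empirical law lies in its $\Gamma_i$, return arms $1,\dots,k$.
3. Otherwise, sample all arms afresh in turn until Hoeffding intervals separate the top $k$ from the rest. Use failure probability $\delta/(4nt^2)$ for an arm's interval after $t$ pulls.

For a weakly closed convex set $\Gamma$, the empirical law of $N$ samples from $\lambda$ lies in $\Gamma$ with probability at most $\exp(-N\inf_{\nu'\in\Gamma}\mathrm{KL}(\nu',\lambda))$ [7]. If the proposed set is wrong, some pair $i\le k<j$ is out of order, so step 2 accepts with probability at most $\delta/2$. Step 3 fails with probability at most $\delta/2$. The algorithm is $\delta$-correct.

Counts with $N_i\le rB$ and $\sum_iN_i\le bB$ fit into $B$ batches: list the pulls arm by arm and deal them out cyclically. Steps 1 and 2 therefore use at most $(1+o(1))\log(1/\delta)/(rR_\eta)$ batches. On a relabeling of $\nu$, step 3 is reached with probability $o(1)$, and then costs $O_\nu(\log(1/\delta))$ in expectation. Let $\delta\to0$ and then $\eta\to0$. ∎

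## C Proof of Theorem 2

The function $R$ is nondecreasing. It is concave because its objective is concave and its constraints are linear in $(w,m)$. For $m\le1$ the constraints $w_i\le1$ are redundant, so homogeneity gives $R(m)=mR(1)$. Thus $S$ is a speedup law. For the converse we build instances from rare losses.

**A Family of Instances** Fix $\gamma\in(0,1/4]$, $\chi\in\{0,1\}$ and numbers $a_j>0$ for $j>k$. For small $q>0$, define the arms as follows.

- Arms $1,\dots,k-1$ always pay $1$.
- Arm $k$ pays $0$ with probability $\chi q$, and otherwise pays $1-\gamma$.
- Arm $j>k$ pays $0$ with probability $q$, and otherwise pays $(1-\gamma)(1-q(a_j+\chi))$.

Write $x=(1-\gamma)(1-q(\chi+\zeta))$. Then $\mu_j<x<\mu_k$ corresponds to $0<\zeta<1+a_j-q(a_j+\chi)$. Let $\mathrm{kl}$ denote the Bernoulli divergence. Formula (3) gives

$$K^-(\nu_k,x)=\mathrm{kl}(\chi q,(\chi+\zeta)q),$$

$$K^+(\nu_j,x)=\max_{0\le t\le\frac{1-\gamma}{1-x}}\big\{(1-q)\log(1+tq(a_j-\zeta))+q\log\big(1+t(1-q(\chi+\zeta))\big)\big\}.$$

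Put $\bar t=(1-\gamma)/\gamma$. Divided by $q$, these expressions converge uniformly in $\zeta$, as $q\to0$, to

$$f(\zeta)=\zeta-\chi\log(1+\zeta),\qquad g_j(\zeta)=\max_{0\le t\le\bar t}\{t(a_j-\zeta)+\log(1+t)\}.$$

Therefore, uniformly for $\alpha,\beta\in[0,1]$,

$$\frac{G_{kj}(\alpha,\beta)}q\longrightarrow G^0_j(\alpha,\beta):=\min_{0\le\zeta\le1+a_j}\{\alpha f(\zeta)+\beta g_j(\zeta)\}.\tag{7}$$

**Lemma 4.** *Let $1\le k<n$ and $a_{k+1},\dots,a_n>0$. Put $J_j(\alpha,\beta)=a_j\alpha+\beta\log(1+\alpha/\beta)$, with $J_j(\alpha,0)=a_j\alpha$, and*

$$R^0(m)=\max_{w\in\mathcal W_m}\ \min_{j>k}J_j(w_k,w_j).$$

*For every $\varepsilon>0$, there are $q>0$ and an instance with at most two reward values per arm such that $|R(m)/(qR^0(m))-1|\le\varepsilon$ for all $m\ge1$.*

*Proof.* Take $\chi=0$. For $\beta>0$, choose $\zeta=a_j+\beta/(\alpha+\beta)$ in (7) and maximize over all $t\ge0$. This shows $G_j^0\le J_j$, which is also clear for $\beta=0$. If $\beta>0$ and $\alpha\le\bar t\beta$, the choice $t=\alpha/\beta$ shows equality. In particular, (7) gives $R(m)/q\le R^0(m)+o(1)$.

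Fix $\eta\in(0,1)$ and choose $\gamma$ so that $\bar t\ge n/\eta$. If $w$ attains $R^0(m)$, let $w_i'=(1-\eta)w_i+\eta/n$. Then $w'\in\mathcal W_m$ and $w'_k\le\bar tw'_j$, so

$$G_j^0(w'_k,w'_j)=J_j(w'_k,w'_j)\ge(1-\eta)R^0(m).$$

Pairs $i<k<j$ have $G_{ij}(w'_i,w'_j)\ge\eta\gamma^2/n$ by Pinsker's inequality. This exceeds $qR^0(n)$ for small $q$. Hence $R(m)/q\ge(1-\eta)R^0(m)-o(1)$.

The errors are uniform in $m$, and $R^0(m)\ge R^0(1)>0$. Take $\eta$ and then $q$ small. ∎

**Realizing a Speedup Law** By approximation on $[0,M]$, we may assume that $s$ has finitely many linear pieces, all of positive slope. Its inverse is convex, so for some $c_l>0$ and $\theta_l\ge1$,

$$s^{-1}(\theta)=1+\sum_lc_l(\theta-\theta_l)_+\qquad(\theta\ge1).$$

Let $H$ be large and $\kappa=(\log H)/H$. For each $l$, create a group of $\lceil c_lH\rceil$ arms $j>k$ with $a_j=\kappa\theta_l$. We claim that $R^0(m)/\kappa\to s(m)$ as $H\to\infty$, for each $m\ge1$.

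For the lower bound, set $w_i=0$ for $i<k$, $w_k=1$, and $w_j=(s(m)-\theta_l)_+/H$ in group $l$. The total weight is $m+O(1/H)$, and every $J_j(w_k,w_j)$ is at least $\kappa(s(m)-o(1))$. Rescaling by $1-O(1/H)$ makes $w$ feasible.

For the upper bound, take $w\in\mathcal W_m$ and put $\alpha=w_k$. We may assume $\alpha>0$, since otherwise the objective is zero. Let $\xi_l/H$ be the smallest weight in group $l$. Since $\xi\log(1+H/\xi)\le\xi\log H+1$, the objective is at most $\kappa(\theta+1/\log H)$, where

$$\theta=\min_l(\alpha\theta_l+\xi_l)\ge\alpha.$$

Moreover,

$$m\ge\alpha+\sum_lc_l\xi_l\ge\alpha+\sum_lc_l(\theta-\alpha\theta_l)_+=\alpha s^{-1}(\theta/\alpha)\ge s^{-1}(\theta).$$

The last step uses convexity, $s^{-1}(0)=0$ and $\alpha\le1$. Thus $\theta\le s(m)$, which proves the claim.

The functions are monotone and their limit is continuous, so the convergence is uniform on $[1,M]$. Finally, $R^0(n)\ge\log2$, while $R^0(1)\sim\kappa\to0$. Take $H$ large and apply Lemma 4. ∎

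## D Proof of Theorem 3

The upper bounds rest on a statement about two arms, one of which is sampled at the largest permitted rate.

**Lemma 5.** *Let $\nu,\nu'$ be distributions on $[0,1]$ with means $\mu>\mu'$. Write $G$ for their function $G_{ij}$, and put $G(\infty,v)=\sup_\alpha G(\alpha,v)$. For $0<v\le1$:*

*(a) $G(1,v)\ge c\min\{G(\infty,v),\ v\log(e/v)\,G(1,1)\}$.*

*(b) If $\mu\le1-\gamma$ with $0<\gamma\le1/4$, then*

$$G(1,v)\ge c\,(\gamma\log(1/\gamma))^{2/3}\min\{G(\infty,v),G(1,1)\}.$$

*(c) If both arms are Bernoulli, then $G(\alpha,1)/\log(1+\alpha)$ is nonincreasing in $\alpha>0$.*

*Proof.* Let $\Delta=\mu-\mu'$, and let $\sigma^2$ be the variance of $\nu$. Write $x=\mu-\zeta$ with $0<\zeta<\Delta$. We use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

**The Upper Arm** At $x=\mu/(1+\Delta)$, both bounds in (5) equal $\log(1+\Delta)$. Hence

$$G(1,1)\le2\Delta.\tag{8}$$

If $\sigma^2\ge2\Delta$, consider the law with density $1-\Delta(y-\mu)/\sigma^2$ with respect to $\nu(dy)$. It has mean $\mu'$, so (6) gives $G(1,1)\le\Delta^2/\sigma^2$. Together with (8), this shows that $G(1,1)\le6\Delta^2/(\sigma^2+\Delta)$ in all cases.

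Taking $t=\zeta/(2(\sigma^2+\Delta))\le1/2$ in (3) now gives

$$K^-(\nu,x)\ge t\zeta-t^2(\sigma^2+\zeta^2)\ge\frac{\zeta^2}{4(\sigma^2+\Delta)}\ge\frac{\zeta^2}{24\Delta^2}\,G(1,1).\tag{9}$$

**The Lower Arm** Let $Z=\mu-X'$ with $X'\sim\nu'$. Define $F(t)=\mathbb E\log(1+tZ)$ for $0\le t<1/(1-\mu)$, reading $1/0$ as $\infty$. This function is concave, with $F(0)=0$ and $F'(0)=\Delta$. Put

$$t^*=\sup\{t:F'(t)\ge0\},\qquad F^*=\sup_tF(t).$$

By (3), $K^+(\nu',x)\le F^*$ for every $x<\mu$. Letting $x\uparrow\mu$ and using (5) gives $G(\infty,1)\le F^*$.

For $2t<t^*$, the bound $Z\le1$ gives

$$F'(t)-F'(2t)=\mathbb E\frac{tZ^2}{(1+tZ)(1+2tZ)}\ge\frac1{2(1+t)}\,\mathbb E\frac{2tZ^2}{1+2tZ}=\frac{\Delta-F'(2t)}{2(1+t)}.$$

Since $F'(2t)\ge0$, we get $F'(t)\ge\Delta/(2(1+t))$. Integrating,

$$F(t)\ge\tfrac\Delta2\log(1+t)\qquad\text{for finite }t\le t^*/2.\tag{10}$$

For such $t$, the parameter $t/(1+t\zeta)$ is feasible in (3), and it yields

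$$K^+(\nu',x)\ge F(t)-\log(1+t\zeta)\ge F(t)-t\zeta.\tag{11}$$

**Three Cases** Fix $\tau>0$ and put $\varepsilon=\log(1+\tau)/(4\tau)$. If $\zeta\ge\varepsilon\Delta$, we use (9). Otherwise take $t=\min\{\tau,t^*/2\}$. Since $\log(1+t)/t$ is decreasing, (10) gives

$$t\zeta\le\tfrac\Delta4\log(1+t)\le F(t)/2.$$

So $K^+(\nu',x)\ge F(t)/2$ by (11). If $t=t^*/2$, concavity also gives $F(t)\ge F^*/2$. Every $x$ therefore satisfies one of the following:

1. $K^-(\nu,x)\ge\varepsilon^2G(1,1)/24$.
2. $K^+(\nu',x)\ge G(\infty,1)/4$.
3. $K^+(\nu',x)\ge F(\tau)/2$ and $\tau<t^*/2$.

Recall that $G(1,v)=\inf_x\{K^-(\nu,x)+vK^+(\nu',x)\}$ and $G(\infty,v)=vG(\infty,1)$.

For (a), take $\tau=v^{-1/2}$. Then $\log(1+\tau)\ge\frac14\log(e/v)$, and so $\varepsilon^2\ge cv\log(e/v)$. In case 3, (8) and (10) give $F(\tau)\ge\frac1{16}\log(e/v)G(1,1)$. All three cases give the claim.

For (b), let $a=(\gamma\log(1/\gamma))^{1/3}\le1$ and $\tau=a^2/\gamma$. Then $\log(1+\tau)\ge\frac13\log(1/\gamma)$, and so $\varepsilon\ge a/12$. In case 3, concavity and $t^*\le1/\gamma$ give $F(\tau)\ge\gamma\tau F^*\ge a^2G(\infty,1)$. Again all three cases give the claim.

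**Bernoulli Arms** Here $K^\pm$ are Bernoulli divergences. The infimum defining $G(\alpha,1)$ is attained at $x_\alpha=\mu-\Delta/(1+\alpha)$, so $\partial_\alpha G(\alpha,1)=\mathrm{kl}(\mu,x_\alpha)$. Since $\mathrm{kl}(\mu,\cdot)$ is convex and vanishes at $\mu$, the product $(1+\alpha)\,\mathrm{kl}(\mu,x_\alpha)$ is nonincreasing. Thus $G(\alpha,1)$ is a nonnegative concave function of $\log(1+\alpha)$, which implies (c). ∎

We now prove the theorem. Since $\rho(m)=1$ for $m\le1$ and for $m\ge n$, assume $1\le m\le n$.

**Upper Bounds** Let $L=\min\{mR(1),R(n)\}$ and $u=m/n$. Let $w$ attain $R(1)$, and put $y_i=\min\{1,mw_i+u\}$. Then $y/2\in\mathcal W_m$, so

$$R(m)\ge\tfrac12\min_{i\le k<j}G_{ij}(y_i,y_j).$$

Fix a pair and write $G=G_{ij}$. If both weights are below $1$, then $G(y_i,y_j)\ge mR(1)\ge L$. If both equal $1$, then $G(y_i,y_j)\ge R(n)\ge L$.

In the remaining case we may assume $y_i=1$ and $y_j=v\in[u,1)$. Indeed, the reflection $X\mapsto1-X$ exchanges the roles of the two arms and preserves each class in the theorem. We then have

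$$G(\infty,v)\ge G(m,v)\ge G(mw_i,mw_j)\ge L,\qquad G(1,1)\ge L.$$

The function $v\log(e/v)$ increases to $1$ on $(0,1]$, so Lemma 5(a) gives $G(1,v)\ge cLu\log(e/u)$. Also $\rho(m)\le m$, because $R(m)\ge R(1)$. This proves the upper bound in (a). Lemma 5(b) gives the upper bound in (b).

For Bernoulli arms, Lemma 5(c) and $m/v\le n$ give

$$G(1,v)\ge\frac{\log(1+1/v)}{\log(1+m/v)}\,G(m,v)\ge\frac{\log(1+1/v)}{\log(1+n)}\,L.$$

Use this when $v\le(\log n)^{-1/2}$, and use $G(1,v)\ge vG(1,1)\ge vL$ otherwise. This proves the upper bound in (c).

**Lower Bound in (a)** By reflection, assume $n-k\ge n/2$. In Lemma 4, give every $a_j$ the value $a=u\log(e/u)$. Putting all weight on arm $k$ shows $R^0(1)\ge a$, and giving every arm weight $1$ shows $R^0(n)\ge\log2$. Every $w\in\mathcal W_m$ has $w_j\le2u$ for some $j>k$, so

$$R^0(m)\le a+2u\log\Big(1+\frac1{2u}\Big)\le3a.$$

Thus $\sup\rho(m)\ge\frac13\min\{m,(\log2)/a\}$, as required. The two terms in (a) balance when $m$ is of order $\sqrt{n/\log n}$.

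**Lower Bound in (b)** Use the family of Section C with $k=1$, $\chi=1$ and $n=h+1$. Give every $a_j$ the value $a=(\gamma\log(1/\gamma))^{1/3}\in[\gamma,1]$. For small $q$, all means lie in $[\gamma,1-\gamma]$. By (7), $R/q$ converges to the function $\bar R$ obtained by replacing $G_{1j}$ with $G^0=G_j^0$. Write $g=g_j$, and put $v=a^2/\log(1/\gamma)$ and $m=vh$.

First, every $w\in\mathcal W_m$ gives some arm $j>1$ weight at most $v$. Choosing $\zeta=2a$ yields

$$\bar R(m)\le f(2a)+vg(2a)\le2a^2+v\log(1/a)\le3a^2.$$

Second, $f(\zeta)\ge0.09$ for $\zeta\ge1/2$, and $g(\zeta)\ge\log2-1/2$ for $\zeta\le1/2$. Hence $\bar R(n)\ge0.09$.

Third, give weight $1/2$ to arm 1 and $1/(2h)$ to each other arm. This shows $m\bar R(1)\ge\frac v2G^0(h,1)$. Because $g$ is continuous and $f$ vanishes only at $0$, we have $G^0(h,1)\to g(0)\ge\bar ta$ as $h\to\infty$. Since $v\bar ta=1-\gamma$, it follows that $m\bar R(1)\ge1/4$ for large $h$.

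Taking $h$ large and then $q$ small gives $\rho(m)\ge c/a^2$.

**Lower Bound in (c)** Let $k=1$. Arm 1 always pays $1$, and every other arm always pays $0$. Then

$$G(\alpha,\beta)=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta).$$

Thus $R(n)=2\log2$ and $R(1)\ge G(\frac12,\frac1{2n})\ge\frac{\log n}{2n}$. At $m=n/\log n$, some arm $j>1$ has weight at most $v=2/\log n$, so

$$R(m)\le G(1,v)\le v+v\log(1+1/v)=O\Big(\frac{\log\log n}{\log n}\Big).$$

Since $\min\{mR(1),R(n)\}\ge1/2$, we obtain $\rho(m)=\Omega(\log n/\log\log n)$. ∎
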